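# Stationarity of smooth threshold autoregressions under every choice of threshold variable

Claude

*Autonomous unpublished manuscript*

In a two-regime smooth threshold autoregressive (STAR) model, the threshold variable may be any linear combination of finitely many lags. We ask which pairs of regimes give a stationary series whichever combination is selected. It is known to be sufficient that the joint spectral radius $\rho$ of the regimes is below one. We show that this bound is sharp for Gaussian and logistic transition functions, under standard conditions on the noise. Whenever $\rho>1$, some threshold variable makes the series diverge almost surely, and with positive probability at an exponential rate as close to $\rho$ as desired. For a hard threshold the same holds outside an explicit family of pairs. In that family, the pairs without a common factor are uniformly ergodic for every threshold variable. For first-order regimes with negative slopes and generic threshold coefficients, we also find the stationarity boundary as a function of the number of selected lags. Parameters lying exactly on these boundaries are not treated.

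Keywords and phrases: Smooth threshold AR model, Threshold variable, Joint spectral radius, Geometric ergodicity, Sparsity.

## 1. INTRODUCTION

A threshold autoregressive (TAR) model moves between linear regimes according to the value of a threshold variable, classically one lagged observation (Tong, 1990). In the STAR model of Chan and Tong (1986) the move is gradual. Jiang and Xia (2011) let the threshold variable be a linear combination of lags and select it by an $L_1$ penalty. Their STAR$(p,q)$ model is

$$y_t=a_0+\sum_{j=1}^p a_jy_{t-j}+\Big(b_0+\sum_{j=1}^p b_jy_{t-j}\Big)F(z_t)+\varepsilon_t,\qquad z_t=\theta_0+\sum_{j=1}^q\theta_jy_{t-j}, \tag{1}$$

with $F=\Phi$, the standard Gaussian distribution function. They show that a stationary solution exists if

$$\sup_{0\le u\le1}\sum_{j=1}^p|a_j+b_ju|<1. \tag{2}$$

Condition (2) involves neither $q$ nor the $\theta_j$, so it covers every threshold variable that a selection procedure could return. We ask for the weakest condition with this property.

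We use the following assumptions throughout. The order is genuine, that is, $(a_p,b_p)\ne(0,0)$. The $\varepsilon_t$ are i.i.d. and independent of the past observations. They have finite variance and a density bounded away from zero on compact sets. A *threshold variable* is any $z_t$ as in (1), with any $q\geq 1$ and $\vartheta=(\theta_1,\dots,\theta_q)^\top\neq0$.

Let $I(z)=1\{z>0\}$. A *transition function* is a nondecreasing $F:\mathbb R\to[0,1]$ which takes no value in $(0,1)$ twice and satisfies

$$|F(z)-I(z)|\le C/(1+z^2) \tag{3}$$

for some $C$. It is *soft* if also $\min\{F(z),1-F(z)\}\ge e^{-C(1+z^2)}$ for some $C$. The Gaussian and logistic distribution functions are soft, while $F=I$ gives the hard threshold model.

The two regimes have polynomials

$$P_0(x)=1-\sum_{j=1}^pa_jx^j,\qquad P_1(x)=1-\sum_{j=1}^p(a_j+b_j)x^j.$$

Let $A_0,A_1$ be their $p\times p$ companion matrices, with the coefficients in the first row. Then $A_1-A_0=e_1b^\top$, where $b=(b_1,\dots,b_p)^\top$ and $e_j$ is the $j$th unit vector. The joint spectral radius is

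$$\rho=\lim_{t\to\infty}\ \max_{s\in\{0,1\}^t}\|A_{s_t}\cdots A_{s_1}\|^{1/t}.$$

With $m=\max(p,q)$, the vector $Y_t=(y_t,\dots,y_{t-m+1})^\top$ is a Markov chain, and ergodicity of the model refers to this chain. Condition (2) implies $\rho<1$, and the following is known (Liebscher, 2005; Saikkonen, 2008; Kheifets and Saikkonen, 2020). A short proof is included in the Appendix.

**Lemma 1.1.** *For every transition function and threshold variable, $\limsup\|Y_t\|^{1/t}\le\max(1,\rho)$ a.s. If $\rho<1$, the model is geometrically ergodic.*

The condition $\rho<1$ is regarded as conservative, because it allows for regime sequences that the model need not generate. Duffy, Mavroeidis and Wycherley (2023) refine it for this reason, and Kheifets and Saikkonen (2020) stress that no conclusion follows when it fails. Liebscher (2005) gives an example with $\rho>1$ that is not ergodic. Sharp results have concerned a threshold variable fixed in advance. See Petruccelli and Woolford (1984) and Chen and Tsay (1991) for first-order models with one threshold lag, Cline and Pu (2004) for a criterion based on a Lyapunov exponent, and Boucher and Cline (2007) for models that cycle through their regimes. We know of no general converse to Lemma 1.1.

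There is a good reason to doubt that a converse exists. The regime sequence giving the fastest growth is the same from a state and from its negative, whereas a linear threshold assigns opposite regimes to opposite large states. For example, the explosive regime $y_t=-2y_{t-1}$ cannot be maintained by a strict sign condition on $\sum\theta_jy_{t-j}$, since this sum alternates along with $y_t$.

We prove that the converse nevertheless holds for every pair with $\rho>1$ when $F$ is soft. The main idea is to insert a rare defect into a nearly optimal regime sequence. A linear filter can extract the defect from the trajectory and use it as a clock.

Section 2 states the converse and the two results on which it rests. Section 3 treats the hard threshold, for which true exceptions appear. Section 4 gives conditions under which explosion occurs on an open set of directions $\vartheta/\|\vartheta\|$. Section 5 determines, in a first-order model, how much stability is gained by selecting few lags. Examples, including one for the Canadian lynx data, are in Section 6. The proofs are in the Appendix.

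## 2. THE SMOOTH THRESHOLD MODEL

For $r>1$, call the model *$r$-explosive* if, from every initial state,

$$P(\|Y_t\|\to\infty)=1\qquad\text{and}\qquad P\big(\liminf\|Y_t\|^{1/t}\ge r\big)>0.$$

Such a model has no invariant probability measure, and hence no strictly stationary solution.

**Theorem 2.1.** *Let $F$ be soft and $\rho>1$. For every $r\in(1,\rho)$ there is a threshold variable for which model (1) is $r$-explosive.*

By Lemma 1.1, no rate above $\rho$ is possible. Thus, when $\rho>1$, the joint spectral radius is the supremum of the explosion rates over all threshold variables.

**Remark 2.2.** The function $\rho$ is continuous (see Jungers, 2009). It is multiplied by $\tau>0$ when $(a_j,b_j)$ is replaced by $(\tau^ja_j,\tau^jb_j)$ for all $j\geq1$. Hence, for soft $F$, the set of slopes giving stationarity for every threshold variable has interior $\{\rho<1\}$, and differs from it by a Lebesgue null set. We do not classify the case $\rho=1$. For a particular threshold variable, the model may still be stationary when $\rho>1$.

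Let $L$ be the lag operator. An *$r$-cycle* of period $n$ consists of an $n$-periodic sequence of labels $s_t\in\{0,1\}$ and a real sequence $y_t^*\not\equiv0$, $t\in\mathbb Z$, such that for some $C$,

$$P_{s_t}(L)y_t^*=0,\qquad y^*_{t+n}=r^ny_t^*,\qquad \|A_{s_t}\cdots A_{s_{j+1}}\|\le Cr^{t-j}\quad(j<t). \tag{4}$$

The cycle is *realized* by $\vartheta$ if

$$(2s_t-1)\sum_{j=1}^q\theta_jy^*_{t-j}>0\quad\text{for all }t. \tag{5}$$

The next lemma is in the spirit of the transience results of Boucher and Cline (2007).

**Lemma 2.3.** *If $\vartheta$ realizes an $r$-cycle with $r>1$, then model (1) is $r$-explosive for every transition function and all $a_0,b_0,\theta_0$.*

The main work is to find cycles that can be realized. A *word* $W$ of length $|W|=t$ is a product of $t$ factors from $\{A_0,A_1\}$. The empty word is the identity.

**Proposition 2.4.** *Suppose that $P_0,P_1$ are coprime and $\rho>1$. Then at least one of the following holds.*

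*(a) For every $r\in(1,\rho)$ there is a realizable $r^*$-cycle with $r^*>r$.*

*(b) There are $x\in\mathbb R^p$ and $c,C>0$ such that $\|Wx\|\ge c\rho^{|W|}$ and $\|W\|\le C\rho^{|W|}$ for every word $W$.*

*(c) $\{P_0,P_1\}=\{1,\,1+\psi x^p\}$ with $\psi=\rho^p$.*

In case (b), every regime sequence produces growth from $x$. Case (c) needs a separate construction, which uses values of $F$ strictly between 0 and 1.

## 3. THE HARD THRESHOLD MODEL

Write $P_i=DQ_i$, where $D(0)=1$ and $Q_0,Q_1$ are coprime. Call the pair of regimes *exceptional* if $\{Q_0,Q_1\}=\{1,\,1+\psi x^k\}$ for some $\psi>0$ and $k\ge1$. A pair of regimes of equal order is never exceptional.

**Theorem 3.1.**

1. *If $\rho>1$ and the pair is not exceptional, the conclusion of Theorem 2.1 holds for every transition function, including $F=I$.*
2. *If $F=I$ and $\{P_0,P_1\}=\{1,\,1+\psi x^p\}$ with $\psi>0$, the model is uniformly ergodic for every threshold variable.*

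In part 2, $\rho=\psi^{1/p}$ can be arbitrarily large. Together with Lemma 1.1, the theorem settles the hard threshold model for all coprime pairs with $\rho\ne1$. It does not cover exceptional pairs with $D\ne1$.

**Remark 3.2.** Let $\psi>1$, and consider

$$y_t=-\psi\,\{1-F(\theta_0-y_{t-1}-\psi y_{t-2})\}\,y_{t-1}+\varepsilon_t.$$

This model is uniformly ergodic for $F=I$. The proof of Theorem 2.1 shows that it is explosive for $F=\Phi$ when $\theta_0$ is sufficiently negative. So smoothing a threshold can destroy stationarity. This complements the warning of Tong (2026) that the passage between STAR and TAR models needs probabilistic justification.

## 4. THE DIRECTION OF THE COEFFICIENT VECTOR

Jiang and Xia (2011) separate the direction of $\vartheta$, which specifies the threshold variable, from its length, which specifies the steepness of the transition. Under a mild condition, the direction alone can force explosion.

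**Theorem 4.1.** *Suppose that $\rho>1$, that the pair is not exceptional, and that at least one of $A_0,A_1$ has spectral radius below $\rho$. For each $r\in(1,\rho)$ there is a finitely supported vector $\vartheta^*$, depending only on $r,P_0,P_1$, with the following property. If*

$$\vartheta=\tau\vartheta^*+\delta,\qquad \sum_j|\delta_j|r^{-j}<\tau,$$

*where $\delta$ is finitely supported, then the model is $r$-explosive for every transition function and all $a_0,b_0,\theta_0$.*

The condition on the spectral radius holds whenever one regime is stable. For each large $q$, the vectors in the theorem form an open cone in $\mathbb R^q$. Explosion therefore persists under small changes of direction and arbitrary changes of steepness.

## 5. THE NUMBER OF SELECTED LAGS

The preceding results allow arbitrarily many lags. We now fix the number $\kappa$ of elements of $K=\{j\geq1:\theta_j\ne0\}$, but not their positions. Consider

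$$p=1,\qquad a_1=-\alpha,\qquad a_1+b_1=-\beta,\qquad 0<\beta<1<\alpha, \tag{6}$$

for which $\rho=\alpha$. Let $q=\max K$. Call $\vartheta$ *regular* if $\vartheta^\top x\ne0$ for each of the $2^{q-1}$ vectors $x$ with $x_q=1$ and $x_j/x_{j+1}\in\{-\alpha,-\beta\}$ for $j<q$. For a given $K$ this excludes finitely many hyperplanes. For $\kappa=1$ it excludes nothing.

**Theorem 5.1.** *Assume (6), let $F$ be any transition function, and put $n=2\lfloor\kappa/2\rfloor+2$.*

1. *If $\alpha^{n-1}\beta<1$, the model is geometrically ergodic for every regular $\vartheta$ with $\kappa$ nonzero coefficients.*
2. *If $\alpha^{n-1}\beta>1$, there are a set $K$ of $\kappa$ lags and a nonempty open set of coefficients $(\theta_j)_{j\in K}$ for which the model is $(\alpha^{n-1}\beta)^{1/n}$-explosive.*

For $\kappa=1$ the boundary is $\alpha\beta=1$, as found for the hard threshold by Petruccelli and Woolford (1984) and Chen and Tsay (1991). Every two further lags cost a factor $\alpha^2$. Letting $\beta\to0$ shows that the number of lags needed in Theorem 4.1 is unbounded, even for $p=1$.

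**Corollary 5.2.** *Assume (6) with $\alpha\beta<1$, and let $1<r<\alpha$. For every delay $d$, the model with $\vartheta=e_d$ is geometrically ergodic. It becomes $r$-explosive under a perturbation of $\vartheta$ of norm at most $Cr^{-d}$. The constant $C$ and the finite set of perturbed lags do not depend on $d$.*

This follows from Theorem 5.1 and from Theorem 4.1 with $\delta=e_d$ and $\tau=2r^{-d}$. It gives a dynamical reason to value the exact zeros produced by an $L_1$ penalty. Spurious coefficients that are exponentially small in the delay can make a fitted model explosive.

## 6. NUMERICAL EXAMPLES

**Example 6.1.** Take $\alpha=2$ and $\beta=1/4$ in (6). Every single lag gives a geometrically ergodic model. Now take $z_t=y_{t-2}+y_{t-3}$. The labels $(s_1,\dots,s_4)=(0,0,0,1)$ give the cycle

$$(y^*_{-3},\dots,y^*_4)=(-1,\,2,\,-4,\,1,\,-2,\,4,\,-8,\,2),$$

along which $(z_1,\dots,z_4)=(-2,-3,-1,2)$. By Lemma 2.3, the model is $2^{1/4}$-explosive.

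**Example 6.2.** Let $P_0=1-x+x^2/2$ and $P_1=1+x+x^2/2$. Both regimes are stable. The word $A_1A_0$ has eigenvalue $-1-\sqrt3/2$, so $\rho>1.36$. The corresponding cycle cannot be realized, since it changes sign after two steps while its labels repeat. Theorem 4.1 nevertheless gives an open cone of $1.36$-explosive coefficient vectors.

**Example 6.3 (The Canadian lynx data).** The second-order TAR model of Tong (1990) for the logarithms of these data has

$$P_0=1-1.25x+0.43x^2,\qquad P_1=1-1.52x+1.24x^2,$$

with threshold variable $y_{t-2}-3.25$. The word $A_0A_1^7$ has eigenvalues approximately $2.453$ and $0.790$. It therefore gives an $r$-cycle of period 8 with $r>1.118$.

Put $u_t=P_1(L)y_t$. Along the cycle, $u_t$ vanishes unless $8\mid t$. It is nonzero at those times, because the eigenvalues of $A_1^8$ have modulus $1.24^4<2.37$. We choose the sign of the cycle so that these values are positive. Then

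$$z_t=\theta_0+u_{t-1}+\dots+u_{t-7}-u_{t-8}$$

realizes the cycle. With this threshold variable, which uses ten lags, the lynx regimes give a $1.118$-explosive model.

## APPENDIX A. PROOFS

Positive constants $c,C$ may change from line to line. Put $X_t=(y_t,\dots,y_{t-p+1})^\top$ and $\eta_t=a_0+b_0F(z_t)+\varepsilon_t$, and let $\mathscr F_t$ be generated by $Y_0,\varepsilon_1,\dots,\varepsilon_t$. For $r>1$, let

$$\mathcal E_r=\{|\varepsilon_t|\le C_0r^{t/2}\text{ for all }t\ge1\},$$

with $C_0$ so large that $P(\mathcal E_r)>0$. We begin with two standard facts.

**Lemma A.1.**

*(i) Suppose $E_xV(Y_N)\le\gamma V(x)+C$ for all $x$, where $N\ge m$, $\gamma<1$, and $V\ge1$ is continuous with bounded sublevel sets. Then the model is geometrically ergodic.*

*(ii) Let $r>1$ and $B=\{\liminf\|Y_t\|^{1/t}\ge r\}$. If $P_x(B)$ is bounded away from zero on a nonempty open set, the model is $r$-explosive.*

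*Proof.* The regression function in (1) is locally bounded. Hence, for $N\ge m$, the $N$-step transition density is bounded away from zero on products of bounded sets. The chain and its $N$-skeleton are thus irreducible and aperiodic, and bounded sets are small. Part (i) is the geometric drift criterion (Meyn and Tweedie, 1993, Theorem 15.0.1) for the skeleton. It passes to the chain because total variation distance does not increase under a transition.

For (ii), the event $B$ is shift invariant. The density bound shows that $P_x(B)$ is bounded away from zero on every bounded set. By Lévy's zero-one law, $P_{Y_t}(B)\to1_B$ a.s. Thus $\|Y_t\|\to\infty$ a.s. on $B^c$, and this also holds on $B$. □

*Proof of Lemma 1.1.* We have $X_t=[\{1-F(z_t)\}A_0+F(z_t)A_1]X_{t-1}+\eta_te_1$. Products of the matrices in brackets are convex combinations of words. For every $r>\rho$ it follows that

$$\|X_t\|\le C\Big(r^t\|X_0\|+\sum_{j=1}^tr^{t-j}|\eta_j|\Big). \tag{7}$$

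Since $\eta_t=o(t^{1/2})$ a.s., the growth bound follows. If $\rho<1$, take $r<1$ and apply Lemma A.1(i) with $V(x)=1+\|x\|$ and $N$ large. □

*Proof of Lemma 2.3.* For any labels $s_t$, the model can be written as

$$X_t=A_{s_t}X_{t-1}+\xi_te_1,\qquad \xi_t=\eta_t+\{F(z_t)-s_t\}b^\top X_{t-1}. \tag{8}$$

Use the labels of the cycle. Put $d_t=y_t-Ry_t^*$, and start in the open set where $|d_t|<1$ for $-m<t\le0$. We claim that on $\mathcal E_r$, for all large $R$, we have $|d_t|\le C_1r^t$ for all $t>-m$, with $C_1\ge r^m$ independent of $R$.

Suppose that this holds before time $t$. By (4) and (5), once $R$ exceeds a bound depending on $C_1$ but not on $t$,

$$(2s_j-1)z_j\ge cRr^j,\qquad |b^\top X_{j-1}|\le CRr^j\qquad(1\le j\le t).$$

Here $c,C$ depend on neither $C_1$ nor $R$. By (3), $|\xi_j|\le Cr^{j/2}$. The cycle solves (8) with $\xi\equiv0$, so the product bound in (4) gives

$$|d_t|\le Cr^t\Big(1+\sum_{j\ge1}r^{-j/2}\Big).$$

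This constant is also free of $C_1$ and $R$. Choosing first $C_1$ and then $R$ large closes the induction. Thus $\|X_t\|\ge cr^t$ on $\mathcal E_r$ for large $R$, and Lemma A.1(ii) applies. □

For an $n$-periodic sequence $u$, its *transform* is the function $\omega\mapsto\sum_{t=1}^nu_t\omega^t$ on the $n$th roots of unity.

**Lemma A.2.** *For an $r$-cycle of period $n$, put $\tilde y_t=r^{-t}y_t^*$. Let $\tilde u$ be a linear combination of shifts of $\tilde y$. Let $\tilde z$ be a real $n$-periodic sequence whose transform vanishes wherever that of $\tilde u$ does. Then there is $\vartheta\in\mathbb R^n$ with $\sum_j\theta_jy^*_{t-j}=r^t\tilde z_t$ for all $t$.*

*Proof.* Dividing the transforms and taking real parts writes $\tilde z$ as a real combination of shifts of $\tilde y$. Also $r^{-t}\sum_{j=1}^n\theta_jy^*_{t-j}=\sum_{j=1}^n\theta_jr^{-j}\tilde y_{t-j}$ is an arbitrary such combination. □

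*Proof of Proposition 2.4.* At least one of $A_0,A_1$ is invertible. The statement is symmetric in the regimes, so let it be $A_0$.

The matrices have no common invariant subspace $E$ other than $\{0\}$ and $\mathbb R^p$; the argument is classical (cf. Beukers and Heckman, 1989). If $b^\top E\ne\{0\}$, then $E$ contains $e_1$, which is cyclic for $A_0$. If $b^\top E=\{0\}$ and $E\ne\{0\}$, the matrices agree on $E$. They then share a nonzero eigenvalue, contrary to coprimality.

Consequently, for $v\ne0$, the vectors $Uv$ with $|U|\le p$ span $\mathbb R^p$. The same holds for the transposed words. For fixed nonzero $\ell,v$, equivalence of norms gives

$$\|M\|\asymp\max_{|U|,|V|\le p}|\ell^\top UMVv|,\qquad M\in\mathbb R^{p\times p}. \tag{9}$$

Let $N_t=\max_{|W|=t}\|W\|$. We recall the proof of the known bound

$$\rho^t\le N_t\le C\rho^t. \tag{10}$$

By spanning and compactness, $\|M\|\|M'\|\le C\max_{|U|\le p}\|MUM'\|$ for all matrices $M,M'$. Hence $N_{s+t}\le N_sN_t\le CN_{s+t}$, and Fekete's lemma gives (10).

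Let $\Gamma$ be the closure of the set of real multiples of words. It is a semigroup.

**Step 1. If $\Gamma$ contains no matrix of rank one, then (b) holds.** Families with property (b) have, after scaling, constant spectral radius; see Protasov and Voynov (2017) for their general theory. Here we use the fact that $A_1-A_0$ has rank one.

Let $G\in\Gamma$ have the least positive rank $d\ge2$, and let $E$ be its range. Let $\mathcal H$ be the closure of the set of real multiples of the maps $(GW)|_E$, where $W$ is a word. This is a semigroup of maps of $E$.

If $T\in\mathcal H$, then $TG\in\Gamma$, so $T$ is zero or invertible. By compactness, $\nu(T):=|\det T|^{1/d}\asymp\|T\|$ on $\mathcal H$. The set $\{T\in\mathcal H:\nu(T)=1\}$ is a compact semigroup of invertible maps, and hence a compact group. All eigenvalues of its elements have modulus one.

Suppose that $T_0,T_1\in\mathcal H$ differ by a map of rank at most one. Since $d\ge2$, they agree on a nonzero vector. So either both are zero, or both are invertible and $T_0^{-1}T_1$ has eigenvalue 1. In the second case, all eigenvalues of $T_0^{-1}T_1$ have modulus $\nu(T_1)/\nu(T_0)$. In both cases, therefore, $\nu(T_0)=\nu(T_1)$.

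Changing one letter of a word changes it by a matrix of rank at most one. Hence $\nu((GW)|_E)$ depends only on $|W|$; call it $\nu_{|W|}$. Fix $x\in E\setminus\{0\}$. By compactness of the group, $\|GWG\|\asymp\nu_{|W|}\asymp\|GWx\|$. Apply (9) with a nonzero row and a nonzero column of $G$. For every word $W$ of length $t$, we obtain

$$N_t\le C\max_{0\le j\le2p}\nu_{t+j}\le C\max_{0\le j\le2p}\|GA_0^jWx\|\le C\|Wx\|.$$

Together with (10), this is (b).

**Step 2. A nearly optimal word with a positive dominant eigenvalue.** From now on, suppose that $\Gamma$ contains $G=v_0\ell_0^\top\neq0$, and fix $r\in(1,\rho)$. We use a standard device for making products proximal (cf. Abels, Margulis and Soifer, 1995).

By (9), there are words $Z_t$ with

$$t\le|Z_t|\le t+2p,\qquad |\ell_0^\top Z_tv_0|\ge cN_t,\qquad\|Z_t\|\le CN_t.$$

The matrices $GZ_t/N_t$ are bounded. Each has one eigenvalue of modulus at least $c$, and its other eigenvalues are zero.

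Choose a word $U$ and a scalar $\tau$ with $\tau U$ sufficiently close to $G$. Then, for every $t$, the matrix $\tau UZ_t/N_t$ has one eigenvalue of modulus above $c/2$, and the others have modulus below $c/4$. The large eigenvalue is simple and therefore real.

Fix a large $t$, and put $W=(UZ_t)^2$ and $w=|W|$. By (10), $W$ has a simple, strictly dominant eigenvalue $\sigma^w>0$ with $\sigma>r$. Write $\hat V=\sigma^{-|V|}V$ for each word $V$. There are $\gamma\in(0,1)$ and vectors $v,\ell$ with $\ell^\top v=1$ such that

$$\hat Wv=v,\qquad \hat W^k=v\ell^\top+O(\gamma^k).$$

Define $\mu(V)=\ell^\top\hat Vv$.

**Step 3. Suppose that $|\mu(V)|\notin\{0,1\}$ for some word $V$.** Since $\mu(VW^jV)\to\mu(V)^2$, we may assume that $\mu:=\mu(V)$ is positive and different from 1. The word $V$ will be the defect.

We have $\hat W^k\hat V=v\ell^\top\hat V+O(\gamma^k)$. For large $k$, this matrix has a simple, strictly dominant eigenvalue $\mu_k=\mu+O(\gamma^k)$, with an eigenvector $v_k=v+O(\gamma^k)$.

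Let $n=|V|+kw$. Take the $n$-periodic labels that apply, from time 1, first $V$ and then $k$ copies of $W$. Define

$$x_0^{(k)}=v_k,\qquad x_t^{(k)}=\hat A_{s_t}x^{(k)}_{t-1},\qquad x^{(k)}_{t+n}=\mu_kx_t^{(k)}.$$

Then $y_t^*=\sigma^te_1^\top x_t^{(k)}$ is an $r_k$-cycle, where $r_k=\sigma\mu_k^{1/n}\to\sigma$. We show that it is realizable for large $k$.

Let $x^{(\infty)}$ be the normalized trajectory for the labels $\cdots WWVWW\cdots$, with $V$ starting at time 1 and $x^{(\infty)}_{-jw}=v$ for $j\ge0$. Put $h=|V|+pw$ and $\chi(x)=\det(\mathrm{Id}-x^w\hat W)$. For large $k$ and for $k=\infty$, put

$$u_t^{(k)}=\chi(L)\,e_1^\top x_t^{(k)},\qquad H_k(x)=\sum_{t=1}^hu_t^{(k)}x^t.$$

Cyclic rotations of $W$ have the same characteristic polynomial. By the Cayley–Hamilton theorem, $u_t^{(k)}=0$ whenever the times in $(t-pw,t]$ lie within a run of copies of $W$. Thus $u_t^{(k)}=0$ for $h<t\le n$, and $u^{(\infty)}$ vanishes outside $[1,h]$. Moreover,

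$$x^{(k)}_{-pw}=\mu_k^{-1}\hat W^{k-p}\hat Vv_k=v+O(\gamma^k),$$

so the coefficients of $H_k-H_\infty$ are $O(\gamma^k)$.

The polynomial $H_\infty$ is not zero. To see this, let $\pi_t$ be the nonzero $w$-periodic sequence that agrees with $e_1^\top x_t^{(\infty)}$ for $t\le0$. If $H_\infty=0$, both sequences are annihilated by $\chi(L)$. As $\chi(0)=1$, they then agree for all $t$. But $x^{(\infty)}_{|V|+jw}\to\mu v$, so

$$\limsup_{t\to\infty}|e_1^\top x_t^{(\infty)}|=\mu\max_t|\pi_t|.$$

This contradicts $\mu\ne1$.

The sequence $\tilde u_t=\mu_k^{-t/n}u_t^{(k)}$ is a combination of shifts of $r_k^{-t}y^*_t$. Its transform is $H_k(\mu_k^{-1/n}\omega)$. Since $\mu\ne1$, we have $|\mu_k^{-1/n}-1|\asymp1/n$. For large $k$, the circle of radius $\mu_k^{-1/n}$ is therefore at distance at least $c/n$ from every zero of $H_\infty$, whether or not that zero lies on the unit circle. Hence

$$|H_k(\mu_k^{-1/n}\omega)|\ge cn^{-h}-C\gamma^k>0$$

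for large $k$ and all $|\omega|=1$. Lemma A.2 with $\tilde z_t=2s_t-1$ now realizes the cycle.

**Step 4. Suppose that $\mu(V)\in\{0,\pm1\}$ for every word $V$.** By (9), a matrix $\hat V$ is determined by the numbers $\mu(UVU')$ with $|U|,|U'|\le p$. So the normalized words form a finite set. It follows that $\sigma=\rho$ and that $\hat A_0^{\,h}=\mathrm{Id}$ for some $h\ge1$.

Form a finite directed graph on the nonzero vectors $\hat Vv$. It has an edge $x\to\hat A_ix$, labelled $i$, whenever $A_ix\ne0$. Every vertex has an outgoing 0-edge. Let $\mathcal C$ be a strongly connected component that no edge leaves. Its span is invariant, and so equals $\mathbb R^p$. Let $g$ be its period, which divides $h$. Every closed walk $(x_t)$ in $\mathcal C$ gives a $\rho$-cycle $y^*_t=\rho^te_1^\top x_t$. Recall that $\ker A_1$ is either $\{0\}$ or $\mathbb Re_p$.

*Case 1: some $x\in\mathcal C$ has $b^\top x\ne0$ and $A_1x\ne0$.* We first show that each of the $g$ cyclic classes of $\mathcal C$ has an outgoing 1-edge. This is clear if $A_1$ is invertible.

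Otherwise, $A_0x$ and $A_1x$ are linearly independent. Indeed, their difference is a nonzero multiple of $e_1$. Dependence would give $A_0x\in\mathbb Re_1$, and hence $x\in\mathbb Re_p=\ker A_1$. Applying powers of $\hat A_0$, we find two independent vectors in every class. At most one of the two lies in $\ker A_1$, which proves the assertion.

Every sufficiently large multiple of $g$ is the length of a closed walk using all edges of $\mathcal C$. Fix such a walk of length $n_0\equiv g\pmod h$. Along it,

$$\tilde u_t:=\rho^{-t}P_0(L)y_t^*=\rho^{-1}s_t\,b^\top x_{t-1}.$$

The polynomial $H(x)=\sum_{t=1}^{n_0}\tilde u_tx^t$ is therefore nonzero. It does not change if we append loops of $h$ zero labels to the walk.

Let $M\geq1$ be a common multiple of the orders of the roots of unity at which $H$ vanishes. Append loops until the length is $n=g(1+jMh)$ for a large integer $j$. If $\omega^n=1$ and $H(\omega)=0$, then $\omega^M=1$, and so $\omega^g=1$.

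Both labels occur in every residue class of times modulo $g$. We can therefore choose an $n$-periodic $\tilde z$ with $(2s_t-1)\tilde z_t>0$ whose sum over each residue class in one period is zero. Its transform vanishes at all $g$th roots of unity. Lemma A.2 realizes the cycle.

*Case 2: every $x\in\mathcal C$ has $b^\top x=0$ or $A_1x=0$.* Since $b\ne0$ and $\mathcal C$ spans, some vertex lies in $\ker A_1$. Thus $b_p=-a_p\ne0$, and $\mathcal C$ contains a multiple of $e_p$. Since $A_0e_p=a_pe_1$, it also contains a multiple of $A_0^{j-1}e_1$ for every $j\ge1$.

For $j\le p$, this vector has $j$th coordinate 1 and later coordinates 0. For $j<p$ it is not in $\ker A_1$, so it is orthogonal to $b$. This gives $b_1=\dots=b_{p-1}=0$.

Now $b^\top A_0^{p-1}e_1=b_p\ne0$, so $A_0^{p-1}e_1=e_p$. The coordinates of this vector are the first $p$ Taylor coefficients of $1/P_0$ in reverse order. Hence $a_1=\dots=a_{p-1}=0$.

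We conclude that $P_0=1-a_px^p$, $P_1=1$ and $\rho=|a_p|^{1/p}$. If $a_p<0$, then (c) holds. If $a_p>0$, the $\rho$-cycle $s_t\equiv0$, $y_t^*=\rho^t$ is realized by $q=1$, $\theta_1=-1$.

Thus, unless (b) or (c) holds, we have found a realizable cycle with rate above the arbitrary $r\in(1,\rho)$. This is (a). □

*Proof of Theorem 2.1 and of part 1 of Theorem 3.1.* Softness is used only in Step 3, which concerns exceptional pairs.

**Step 1. Removing a common factor.** Put $\bar y_t=D(L)y_t$ and $p'=p-\deg D$. Then

$$\{1-F(z_t)\}Q_0(L)\bar y_t+F(z_t)Q_1(L)\bar y_t=\eta_t. \tag{11}$$

The vectors $\bar X_t=(\bar y_t,\dots,\bar y_{t-p'+1})$ and $(y_t,\dots,y_{t-\deg D+1})$ together give linear coordinates for $X_t$. In these coordinates $A_i$ is block triangular. Its diagonal blocks are the companion matrices of $Q_i$ and of $D$. Hence $\rho=\max(\rho_Q,\rho_D)$, where $\rho_Q$ is the joint spectral radius for $Q_0,Q_1$ and $\rho_D$ is the spectral radius for $D$. An empty block has radius zero.

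Suppose first that $\rho_D>\rho_Q$, and take any threshold variable. Choose $\lambda\in\mathbb C$ with $|\lambda|=\rho$ and $D(1/\lambda)=0$. The series $v_t=\{D(L)/(1-\lambda L)\}y_t$ satisfies $v_t=\lambda v_{t-1}+\bar y_t$.

Fix $r_1$ with $\max(1,\rho_Q)<r_1<\rho$. If $\|\bar X_0\|<1$, then (7), applied to (11), gives $|\bar y_t|\le Cr_1^t$ on $\mathcal E_{r_1}$. The value $v_0$ is a nonzero linear function of the remaining coordinates. So there is a nonempty open set on which $\|\bar X_0\|<1$ and $|v_0|>1+C\sum_{t\geq1}(r_1/\rho)^t$. From this set, $|v_t|\ge\rho^t$ on $\mathcal E_{r_1}$, and Lemma A.1(ii) applies.

Otherwise $\rho_Q=\rho$. A threshold variable in lags of $\bar y$ is also one in lags of $y$. With such a variable, (11) is a model of the form (1) whose state is a linear function of $Y_t$. If it is $r$-explosive, so is the original model. We may therefore assume that $P_0,P_1$ are coprime.

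**Step 2. Cases (a) and (b) of Proposition 2.4.** In case (a), use Lemma 2.3. In case (b), take $z_t=b^\top X_{t-1}$, and put $s_t=I(z_t)$ in (8). By (3), $|\xi_t|\le C+|\varepsilon_t|$. If $\|X_0-Rx\|<1$, the two bounds in (b) give $\|X_t\|\ge(cR-C)\rho^t$ on $\mathcal E_\rho$. Take $R$ large and apply Lemma A.1(ii).

**Step 3. Case (c).** Exchanging the regimes replaces $F(z)$ by $1-F(-z)$ and $z_t$ by $-z_t$, and this preserves softness. So let $P_0=1+\psi x^p$ and $P_1=1$. Take

$$z_t=\theta_0-u_{t-p},\qquad u_t=y_t+\psi y_{t-p}.$$

The $p$ subsequences indexed by residues modulo $p$ evolve independently. It is therefore enough to treat $p=1$ and $1<r<\psi$. The equations are then

$$y_t=-\psi\{1-F(z_t)\}y_{t-1}+\eta_t,\qquad u_t=\psi F(z_t)y_{t-1}+\eta_t.$$

Put $\zeta_0=1$ and $\zeta_t=1+|a_0|+|b_0|+|\varepsilon_t|$ for $t\geq1$. Fix $\psi_1\in(r,\psi)$. By softness, finite variance and dominated convergence, $E\log\{1-F(\theta_0+\zeta_1)\}\to0$ as $\theta_0\to-\infty$. Fix $\theta_0<0$ for which this expectation exceeds $\log(r/\psi_1)$, and let

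$$\Pi_t=\prod_{j=1}^t\psi_1\{1-F(\theta_0+\zeta_{j-1})\}.$$

We use the strong law of large numbers, the relation $\zeta_t^2/t\to0$ a.s., and softness. They give a constant $C_1$ such that, with positive probability,

$$\Pi_t\ge r^t/C_1,\qquad\zeta_{t+1}\le C_1r^{t/4},\qquad F(\theta_0-\zeta_t)\ge r^{-t/4}/C_1\qquad\text{for all }t\ge0. \tag{12}$$

Start in the open set where $y_0>R$ and $|u_0|<1$, with $R$ large. On the event (12), we prove by induction that

$$(-1)^ty_t\ge R\,\Pi_t,\qquad |u_t|\le\zeta_t\ \ (t\text{ even}),\qquad u_t\ge|y_t|^{2/3}\ \ (t\text{ odd}). \tag{13}$$

This holds at $t=0$. Assume it at $t-1$, and put $x=|y_{t-1}|\ge Rr^{t-1}/C_1$. For $R\ge C_1$, (12) gives $\zeta_t\le C_1x^{1/4}$ and $F(\theta_0-\zeta_{t-1})\ge x^{-1/4}/C_1$. The inequalities below hold for all sufficiently large $R$, uniformly in $t$.

For either parity, $z_t\le\theta_0+\zeta_{t-1}$. Hence

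$$(-1)^ty_t\ge(\psi/\psi_1)R\,\Pi_t-\zeta_t\ge R\,\Pi_t,\qquad |y_t|\le2\psi x.$$

If $t$ is odd, then $y_{t-1}=x$ and $z_t\ge\theta_0-\zeta_{t-1}$, so

$$u_t\ge\psi x^{3/4}/C_1-C_1x^{1/4}\ge(2\psi x)^{2/3}\ge|y_t|^{2/3}.$$

If $t$ is even, then $z_t\le-x^{2/3}$. By (3), $\psi F(z_t)x\le Cx^{-1/3}\le1$, so $|u_t|\le\zeta_t$.

This proves (13). Hence $|y_t|\ge Rr^t/C_1$ for all $t$, and Lemma A.1(ii) applies. □

*Proof of part 2 of Theorem 3.1.* We use only that $s_t=F(z_t)\in\{0,1\}$ and that $s_t=1$ when $z_t>0$. These properties survive an exchange of regimes, so let $P_0=1+\psi x^p$ and $P_1=1$. Put $u_t=y_t+\psi y_{t-p}$. Then

$$y_t=-\psi(1-s_t)y_{t-p}+\eta_t,\qquad u_t=\psi s_ty_{t-p}+\eta_t.$$

Let $j_0$ be the smallest lag with $\theta_{j_0}\ne0$. For $t>p+q$,

$$z_t+\psi z_{t-p}=(1+\psi)\theta_0+\sum_{j=j_0}^q\theta_ju_{t-j}. \tag{14}$$

In each residue class modulo $p$, call the first time $t\ge1$ with $s_t=1$ a *reset*. There are at most $p$ resets. From its reset onward, the observations in a class are bounded in terms of the time and the noise alone. Consequently, if $t$ is not a reset, $|u_t-\varepsilon_t|$ has a bound depending only on $t$ and on a bound for $|\varepsilon_1|,\dots,|\varepsilon_{t-1}|$. This bound does not depend on $Y_0$.

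Choose $p+1$ test times $t>p+q$ in each residue class, so that all the windows $[t-q,t-1]$ are disjoint. Let $T$ be the last test time. We choose deterministic unit intervals $J_1,\dots,J_{T+m}$ recursively. Take $J_i=[0,1]$ unless $i=t-j_0$ for a test time $t$. In that case, take $J_i$ far enough in the direction of $\operatorname{sgn}\theta_{j_0}$ that (14) is positive whenever $\varepsilon_l\in J_l$ for all $l\le i$ and the window of $t$ contains no reset. The preceding bound makes this possible.

Consider the event that $\varepsilon_i\in J_i$ for all $i\le T+m$. Its probability is positive and independent of $Y_0$. On this event, each class has a test time $t$ whose window contains no reset. By (14), $z_t>0$ or $z_{t-p}>0$. Thus every class is reset by time $T$, and $Y_{T+m}$ lies in a fixed bounded set.

By the density bound in the proof of Lemma A.1, the $(T+2m)$-step kernel dominates a fixed nonzero measure from every initial state. This is Doeblin's condition, which gives uniform ergodicity. □

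*Proof of Theorem 4.1.* Each $A_i$ has spectral radius at least $\rho_D$. Hence $\rho_D<\rho$ and $\rho_Q=\rho$. Apply Proposition 2.4 to $Q_0,Q_1$. Case (c) is excluded by assumption. So is case (b), which would give both regimes spectral radius $\rho$. Thus $Q_0,Q_1$ have a realizable $r^*$-cycle $(s,\bar y^*)$ with $r^*>\max(r,\rho_D)$.

Since $r^*>\rho_D$, the series $y^*_t=D(L)^{-1}\bar y^*_t$ converges. It satisfies the two equalities in (4). The product bound follows from the block triangular form, again because $r^*>\rho_D$. A filter of $\bar y^*$ is a filter of $y^*$, so $(s,y^*)$ is realized by some $\vartheta^*$.

Scale $y^*$ and then $\vartheta^*$ so that

$$|y_t^*|\le(r^*)^t,\qquad(2s_t-1)\sum_j\theta_j^*y^*_{t-j}\ge(r^*)^t.$$

Then $|\sum_j\delta_jy^*_{t-j}|<\tau(r^*)^t$, so $\tau\vartheta^*+\delta$ realizes the same cycle. Apply Lemma 2.3. □

*Proof of Theorem 5.1.* Steps 1–3 prove part 1. Write $y_t=-\lambda_ty_{t-1}+\eta_t$, where $\lambda_t=\alpha-(\alpha-\beta)F(z_t)$. Using these random slopes, put

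$$y_t^\circ=y_0\prod_{i=1}^t(-\lambda_i),\qquad z_t^\circ=\sum_{j\in K}\theta_jy^\circ_{t-j}=y^\circ_{t-q}\,f(\lambda_{t-q+1},\dots,\lambda_{t-1})\quad(t\ge q).$$

The polynomial $f$ is affine in each variable. By regularity, it has no zero on $\{\alpha,\beta\}^{q-1}$.

**Step 1. We show that $P(|f|<\delta)\to0$ as $\delta\to0$, uniformly in $Y_0$ and $t\ge2q$.** We argue by induction on the number of variables, for all polynomials with these two properties. A nonzero constant needs no proof.

Let $\lambda_i$ be the last variable, and write $f=\{1-F(z_i)\}f_0+F(z_i)f_1$. By induction, $\delta_1\le|f_0|,|f_1|\le C$ outside an event whose probability is uniformly small when $\delta_1$ is small. When these bounds hold, $|f|<\delta<\delta_1/2$ confines $F(z_i)$ to an interval determined by $f_0,f_1$. This interval has length at most $\delta/\delta_1$ and lies in $[\delta_1/(4C),1-\delta_1/(4C)]$.

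Since $F$ is monotone and takes no value in $(0,1)$ twice, the preimages of such intervals have length tending uniformly to zero with $\delta$. Put $j_0=\min K$. The earlier slopes and $z_i-\theta_{j_0}\varepsilon_{i-j_0}$ are $\mathscr F_{i-j_0-1}$-measurable. The variable $\varepsilon_{i-j_0}$ is independent of this $\sigma$-field and has a density. So the conditional probability of the preimage tends uniformly to zero, which completes the induction.

**Step 2. Counting visits to the stable regime.** Fix $N>3q$ and let $|y_0|\to\infty$. All limits are uniform in the other coordinates of $Y_0$. For $2q\le t\le N$ we have $z_t-z_t^\circ=O_p(1)$, and Step 1 gives $|y_0|/|z_t^\circ|=O_p(1)$. Hence $F(z_t)-s_t=o_p(1)$, where $s_t=I(z_t^\circ)$. Moreover,

$$z_t^\circ+\alpha z^\circ_{t-1}=(\alpha-\beta)\sum_{j\in K}\theta_jy^\circ_{t-j-1}F(z_{t-j}). \tag{15}$$

The sign of $\theta_jy^\circ_{t-j-1}$ alternates with $t$. For one parity of $t$, it is therefore negative only for $j$ in a fixed set $K'$ with $|K'|\le\lfloor\kappa/2\rfloor$. With probability tending to one, every $t\in[3q,N]$ of that parity satisfies

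$$s_t+s_{t-1}+\sum_{j\in K'}s_{t-j}\ge1. \tag{16}$$

Indeed, if (16) fails, the left side of (15) is at most $-|z^\circ_t|$, while the right side is at least $-o_p(|y_0|)$.

Sum (16) over these $t$, of which there are at least $(N-3q)/2$. Each $s_i$ is counted at most $1+|K'|\le n/2$ times. Thus $\sum_{i=2q}^Ns_i\ge(N-3q)/n$, and

$$\prod_{t=1}^N\lambda_t\le\alpha^N(\beta/\alpha)^{(N-3q)/n}+o_p(1). \tag{17}$$

**Step 3. The drift condition.** Since $\alpha^{n-1}\beta<1$, we can fix $N$ so that the first term on the right of (17) is below $1/4$. The product is always at most $\alpha^N$, so its expectation is at most $1/2$ when $|y_0|$ is large. For all initial states it follows that

$$E|y_N|\le|y_0|/2+C,\qquad E\|Y_N\|\le C_1(1+|y_0|).$$

Lemma A.1(i) applies with $V(Y_0)=1+|y_0|+\|Y_0\|/(4C_1)$ and $\gamma=3/4$.

**Step 4. Proof of part 2.** Let $s_t=1$ exactly when $n\mid t$, and let $y_0^*=1$. Since $n$ is even, this defines an $r$-cycle with $r^n=\alpha^{n-1}\beta$.

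The sequence $u_t^*=y_t^*+\alpha y^*_{t-1}$ is nonzero exactly when $n\mid t$. So the transform of $r^{-t}u_t^*$ has no zero. By Lemma A.2, every sequence with $z^*_{t+n}=r^nz^*_t$ has the form $z^*_t=\sum_{j=1}^n\theta_jy^*_{t-j}$. Its coefficients satisfy

$$\theta_ju_0^*=z_j^*+\alpha z^*_{j-1},\qquad1\le j\le n.$$

Choose $z_0^*=1$ and $z_1^*,\dots,z_{n-1}^*<0$, with $z_1^*=-\alpha$. If $n\ge4$, also require $z^*_{n-1}=-r^n/\alpha$. The resulting $\vartheta$ realizes the cycle. It has $\theta_1=0$, and $\theta_n=0$ if $n\ge4$. Hence it has at most $\max(1,n-2)\le\kappa$ nonzero coefficients.

Let $K$ be any set of $\kappa$ lags containing its support. Condition (5) amounts to $n$ strict inequalities, so it holds on a nonempty open subset of $\mathbb R^K$. Lemma 2.3 applies to every vector in this set. □
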